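# The Worst Case of UCT on P-games: exp(Θ(D²)) Episodes without Draws, a Tower of Height D/3 with Draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** UCT was reported to find the correct move in random game trees (P-games) of branching factor $B$ and depth $D$ after about $B^{D/2}$ episodes. We determine its worst case over trees and tie-breaking, for fixed $B\ge2$ and a fixed exploration constant. If every game ends in a win or a loss, the last wrong recommendation comes after $\exp(\Theta(D^2))$ episodes. If draws are possible, it comes after a tower of exponentials of height $D/3\pm O(1)$. For random P-games with integer move values, the expected number of episodes is a tower of the same height. The lower bounds come from rare trees and do not describe a typical tree.

## 1 Introduction

Consider the task of choosing a move in a deterministic two-player game when a simulation reveals only who won. Kocsis and Szepesvári [4] proposed UCT, which runs a bandit algorithm at every node, and tested it on P-games [10]. In their version, each move of MAX has a hidden value uniform in $[0,127]$ and each move of MIN has one uniform in $[-127,0]$. The game is won, drawn or lost according to the sign of the sum. They observed that the failure rate fell to zero after roughly as many episodes as alpha-beta needs leaves, and estimated this number as $B^{D/2}$.

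How much of this can be guaranteed? On general trees UCT may need a tower of exponentials of height $\Omega(D)$ [3, 7]. That example, however, obtains each exponential from a new payoff value. It does not decide what happens in games with only two or three outcomes, as P-games and most board games have.

We answer this question with matching upper and lower bounds, for fixed $B$ and a fixed exploration constant. With two outcomes no tower occurs. The worst case over trees and tie-breaking is $\exp(\Theta(D^2))$, which is quasi-polynomial in the number of leaves. With three outcomes the worst case is a tower of height $D/3\pm O(1)$.

The main idea is that a single intermediate payoff can be used repeatedly. A win that looks like a loss after $\tau$ visits, placed next to a draw, looks like a draw for $e^{\Omega(\tau)}$ visits. When such a false draw is exposed, it pulls down the average of the opponent, who has relied on it. A win of the opponent then looks like a loss after $e^{\Omega(\tau)}$ visits. One round of this takes three plies, and the upper bound shows that this rate cannot be exceeded.

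Section 2 proves the upper bounds. Section 3 constructs the hard games and derives the result for P-games (Theorem 10).

## 2 UCT on games with two or three outcomes

### 2.1 Games and the algorithm

A *game* is a complete $B$-ary tree in which MAX and MIN move alternately. Each leaf pays $0$, $\frac12$ or $1$ to MAX, and $V(v)$ is the minimax value of node $v$. A *constant* is a subtree whose leaves all pay the same. The *mirror* $\bar G$ of a game $G$ exchanges the players and replaces each payoff $x$ by $1-x$.

Every episode runs from the root to a leaf. Let $S_v(t)$ be the total payoff of the first $t$ episodes through $v$. Suppose that a MAX node at depth $d$ has had $t$ visits, of which its child $b$ has had $s$. The *index* of $b$ is $+\infty$ if $s=0$, and otherwise
$$\frac{S_b(s)}{s}+\beta\Big(\frac{\ln t}{s}\Big),\qquad \beta(x)=c\,x^{\kappa_d}.$$
We call the two terms the *average* and the *bonus*. At a MIN node the first term is $1-S_b(s)/s$. UCT selects a child of largest index. A visited child can therefore be selected only when all its siblings have been visited, so that $t\ge2$.

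We allow any $c>0$ and any exponents $\frac12\le\kappa_0\le\kappa_1\le\dots\le1$. This covers the standard rule $\kappa_d=\frac12$. It also covers the rule $\kappa_d=(h+d)/(2h+d)$ from the P-game experiments of [4], with remaining game length $h=D-d$. With $\gamma=\max(c^2,c^{-2})$ we have
$$\beta(x)\ge\min(1,x/\gamma),\qquad \min(1,\beta(x))\le\sqrt{\gamma x},\qquad \beta(x/4)\le\beta(x)/2. \tag{1}$$
All implied constants depend only on $B$ and $c$.

A *run* is an infinite sequence of episodes generated with some such exponents and some resolution of ties. Every child is selected infinitely often: otherwise its index would tend to infinity, while that of the most visited child stays bounded. Choices in a subtree depend only on earlier visits to that subtree, so a run induces a run of every subtree.

At the root, where MAX moves, UCT recommends the visited child of highest average. The *settling time* $N$ is the last $n$ for which the recommendation after $n$ episodes has value less than $V(\text{root})$, or $0$ if there is no such $n$.

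Put $\ell(t)=1+\ln t$, so that $\ell(t)\le2\sqrt t$. A node $v$ is *$E$-accurate* if
$$|S_v(t)-V(v)t|\le E\,\ell(t)\quad\text{for all runs and all }t\ge1 .$$
The average of such a node is within $\frac14$ of its value once $t\ge64E^2$. If the children of $v$ are $E$-accurate, then
$$|S_v(t)-V(v)t|\le BE\,\ell(t)+(\text{number of visits to suboptimal children}). \tag{2}$$
Finally, let $\mathrm{Tow}(x)=1$ for $x<1$ and $\mathrm{Tow}(x)=\exp(\mathrm{Tow}(x-1))$ for $x\ge1$.

### 2.2 Two basic estimates

We state results for MAX. Those for MIN follow by taking mirrors. The first is a pathwise form of the counting argument of Auer et al. [1].

**Theorem 1 (Elimination)** *Let $b$ be a child of a MAX node, with $S_b(s)\le ps+E\ell(s)$ for all $s\ge1$. Suppose that whenever the node has had at least $t_0$ visits and all its children have been visited, some child has index at least $p+\eta$, where $0<\eta\le1$. Then $b$ receives at most*
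$$t_0+1+\Big(\frac{2E}{\eta}+\frac{4\gamma}{\eta^2}\Big)\ell(t)$$
*of the first $t$ visits.*

*Proof.* Let $b$ have $s$ visits just before its last selection. We may assume $s\ge\max(1,t_0)$. Then $E\ell(t)/s+\beta(\ln t/s)\ge\eta$, so one of the two terms is at least $\eta/2$. By (1), either $s\le2E\ell(t)/\eta$ or $s\le4\gamma\ln t/\eta^2$. ∎

By (1), when $t\ge2$ a visited child $g$ of a MAX node satisfies
$$\text{index of }g\ \ge\ \frac{S_g(s)+1}{2\gamma s}. \tag{3}$$
The next result limits how bad a won position can look.

**Theorem 2 (Minimal Win Rate)** *Let $M_h=(4\gamma B)^h$. A node $v$ of height $h$ and value $1$ satisfies $t\le M_h(S_v(t)+1)$ for all $t$.*

*Proof.* The claim holds at leaves. Let $M=M_{h-1}$. At a MIN node all children have value $1$, so $t\le M(S_v(t)+B)$.

At a MAX node let $g$ be a child of value $1$. By (3) its index is at least $1/(2\gamma M)$. Consider the last selection of any child $b$, made when $b$ had $s$ visits and $g$ had $s'$. We may assume $s\ge1$.

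If $s<4s'$, then $s+1\le4s'\le4M(S_v(t)+1)$. Otherwise the bonus of $b$ is at most half that of $g$. The average of $b$ is then at least half the index of $g$, so $s\le4\gamma MS_v(t)$. In both cases $b$ has at most $4\gamma M(S_v(t)+1)$ visits. Summing over the children gives the claim. ∎

### 2.3 Upper bounds

**Theorem 3** *In a game of depth $D$ without draws, every node is $\exp(O(D^2))$-accurate, and $N\le\exp(O(D^2))$ in every run.*

*Proof.* Let $M=M_D$, and let the children of $v$ be $E$-accurate with $E\ge1$. If $v$ has a suboptimal child, then the player to move wins; say it is MAX. By Theorem 2 and (3), Theorem 1 applies with $p=t_0=0$ and $\eta=1/(2\gamma M)$. Each losing child thus gets at most $21\gamma^3M^2E\ell(t)$ visits, and by (2) the node $v$ is $22B\gamma^3M^2E$-accurate. By induction, all nodes are $E$-accurate for
$$E=(22B\gamma^3M^2)^D=\exp(O(D^2)).$$

Now suppose that the root has value $1$ and a losing child $b$ is recommended after $n>1024BE^6$ episodes. Its average is at least that of the root, which is at least $1-2E/\sqrt n>1-1/(16E^2)$. Since $b$ has value $0$ and average above $\frac12$, it has at most $16E^2$ visits. These two facts imply that $b$ has paid $1$ on every visit. A sibling could then be selected only while it had no more visits than $b$. So $n\le B(16E^2+1)$, a contradiction. ∎

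With draws, an exponential cost can arise only when a win competes with a draw. It then depends on how far the win can fall below the payoff of a draw.

**Theorem 4** *There is a constant $E_*$ such that the following holds for any MAX node $v$ whose children are $E$-accurate, with $E\ge E_*$.*

*(a) If $V(v)\ge\frac12$, the children of value $0$ get at most $\frac12E^5\ell(t)$ visits in total, and $S_v(t)\ge t/2-E^5\ell(t)$. Unless $v$ has value $1$ and a drawn child, $v$ is $E^5$-accurate.*

*(b) If some child $g$ of value $1$ satisfies $S_g(s)\ge s/2-F\ell(s)$ in all runs, where $F\ge0$, then $v$ is $E^{5+6\gamma F}$-accurate.*

*Proof.* If $V(v)=0$, (2) suffices. Otherwise, for (a) put $p=F=0$ and let $g$ be an optimal child. For (b) put $p=\frac12$. In both cases $V(g)\ge p+\frac12$ and $S_g(s)\ge ps-F\ell(s)$.

Let $\sigma=64E^2$. If $g$ has $s\ge\sigma$ visits, its average is at least $p+\frac14$. Suppose that $s<\sigma$, $t\ge2$ and $\ln t\ge2\gamma F\ell(\sigma)$. By (1), the index of $g$ is either at least $1$ or at least
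$$p+\frac{\gamma^{-1}\ln t-F\ell(\sigma)}{s}\ \ge\ p+\frac1{4\gamma\sigma}.$$

Apply Theorem 1 with $\eta=1/(4\gamma\sigma)$ and $t_0=(e\sigma)^{2\gamma F}\le E^{6\gamma F}$. The children of value at most $p$ get at most
$$BE^{6\gamma F}+O(E^4)\,\ell(t)\le\tfrac12E^{5+6\gamma F}\ell(t)$$
visits in total, if $E_*$ is large. The errors of the children themselves contribute at most $BE\ell(t)\le\frac12E^5\ell(t)$. All the claims follow. ∎

**Theorem 5** *In any game of depth $D$, every node is $\mathrm{Tow}(D/3+O(1))$-accurate, and $N\le\mathrm{Tow}(D/3+O(1))$ in every run.*

*Proof.* We construct an increasing sequence $E_h$ such that all nodes of height $h$ are $E_h$-accurate. Take $E_0\ge E_*$ to be a large constant. Theorem 4 with $F=E$ gives constants $E_1$ and $E_2$.

Let $v$ be a MAX node of height $h\ge3$ with a child $g$ of value $1$. The children of $g$ are MAX nodes of value $1$, and their own children have height $h-3$. Summing the bound of Theorem 4(a) over the children of $g$ gives
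$$S_g(s)\ge s/2-BE_{h-3}^5\,\ell(s).$$
By Theorem 4(b) for such nodes, and by 4(a) for the others, we may define $\ln E_h=E_{h-3}^6\ln E_{h-1}$. For $h\ge2$ this yields $\ln E_{h+3}\le E_h^{19}$, and hence $E_{h+3}^{20}\le\exp(E_h^{20})$. Thus $E_D\le\mathrm{Tow}(D/3+O(1))$.

Let $n\ge\exp(E_D^3)$. At its last selection, the most visited child of the root had $s\ge n/B-1$ visits and index at most $2$. A child with at most $64E_D^2$ visits would then have had a bonus of at least $\beta(\ln s/(64E_D^2))>2$, which is impossible. So every child has more than $64E_D^2$ visits, and its average differs from its value by less than $\frac14$. The recommendation is therefore optimal. ∎

## 3 Hard games

We consider two ways of breaking ties: *left to right* and *uniformly at random*.

Let $\mathrm{MAX}(G,H)$ denote a MAX node with children $G$, $H$ and $B-2$ constants $0$. Let $\mathrm{MIN}(G)$ denote a MIN node with children $G$ and $B-1$ constants $1$. Replacing a leaf by a constant changes no payoff sequence, so branches of different lengths can be extended to a common depth.

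### 3.1 Games with draws

**Needles.** Let $W_0$ be the constant $1$. The *needle* $W_r$ is a MIN node with $B$ identical children. Each is a MAX node whose children are $B-1$ constants $0$ followed by $W_{r-1}$. The needle has depth $2r$ and value $1$.

It has at most $B^{r+1}$ constants $0$. By Theorems 1 and 2 and (3), each is visited at most $2^{O(r)}\ell(t)$ times. So $W_r$ is $2^{ar}$-accurate for some integer constant $a\ge1$.

For even $r\ge2$, call a run of $W_r$ *unlucky* if its first $2^{r/2}$ payoffs are $0$. As long as all payoffs are $0$, every node selects a least visited child. With left-to-right ties the first win takes at least $B^r$ visits, so the run is unlucky.

With random ties, couple the run with one on the all-zero tree. There each episode follows a uniformly distributed path, and a fraction $B^{-r}$ of the paths win in $W_r$. So the run is unlucky with probability at least $1-2^{-r/2}$, independently for disjoint needles.

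A run of a larger game is unlucky if it is so in each needle used in the construction, with the mirrored condition in mirrored needles.

**Hidden wins.** A game of value $1$ with a MIN root is a *$(\tau,\varepsilon,K)$-hidden win* if every unlucky run has a time $u\ge\tau$ such that
$$S(u)\le\varepsilon u,\qquad S(t)\le t/2+Kt^{3/4}\quad\text{for all }t\le u. \tag{4}$$
Thus $W_r$ is a $(2^{r/2},0,0)$-hidden win. The following step is the mechanism of Coquelin and Munos [3].

**Theorem 6 (False Draw)** *Let $G$ be a $(\tau,\varepsilon,K)$-hidden win with $\tau\ge1$ and $\varepsilon\le\frac14$, and let $A=\mathrm{MAX}(G,\frac12)$. Every unlucky run of $A$ has a time $T\ge\exp(\tau/(16\gamma))$ at which the draw is recommended, and such that $S_A(t)\le t/2+Kt^{3/4}$ for all $t\le T$.*

*Proof.* Take $u$ from (4), and let $T$ be the number of visits to $A$ before $G$ is selected for the $(u+1)$-st time. At that moment $G$ has average at most $\frac14$ and index at least $\frac12$. So the draw is recommended, and (1) gives $\gamma\ln T/\tau\ge\frac1{16}$. The bound on $S_A$ follows from (4). ∎

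The next step turns a false draw of the opponent back into a hidden win.

**Theorem 7 (Renewal)** *Let $G$ be a $(\tau,\varepsilon,K)$-hidden win and $G'$ a $(\tau',\frac14,K)$-hidden win, with $\tau'\ge1$. Let $Z$ be the mirror of $\mathrm{MAX}(G',\frac12)$. Assume that $G$ and $Z$ are $E$-accurate with $E\ge E_*$, and that*
$$\ln\tau\ge\gamma(4K)^4,\qquad \theta:=\varepsilon+\sqrt{11\gamma\ln E/\tau}<\tfrac14 .$$
*Then $\mathrm{MIN}(\mathrm{MAX}(G,Z))$ is an $E^5$-accurate $(\tau'',\varepsilon'',K'')$-hidden win, where*
$$\tau''=e^{\tau'/(16\gamma)},\qquad K''=5B(K+2B\gamma),\qquad \varepsilon''=\theta+K''(\tau'')^{-1/4}.$$

*Proof.* Let $v=\mathrm{MAX}(G,Z)$ and $w=\mathrm{MIN}(v)$. Since $V(Z)=0$, Theorem 4(a) shows that $v$ is $E^5$-accurate. So is $w$, because its other children always pay $1$.

Fix an unlucky run and take $u$ from (4) for $G$. Let $T\ge u$ be the number of visits to $v$ before the $(u+1)$-st selection of $G$.

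*The average of $v$ is low at time $T$.* Accuracy gives $u\le64E^2$. By Theorem 4(a), $T\le64E^2+E^5\sqrt T$, so $T\le E^{11}$. By (1), the index of $G$ at time $T$ is at most $\theta$. Since $G$ is selected, every child has index at most $\theta$. In particular $S_v(T)\le\theta T$.

*The time $T$ is late.* By Theorem 6 there is $T'\ge\tau''$ with $S_Z(s)\ge s/2-Ks^{3/4}$ for $s\le T'$. Let $Z$ have $s$ visits at time $T$. If $s\le(4K)^4$, its bonus is at least $1$, because $T\ge\tau$. If $(4K)^4<s\le T'$, its average is at least $\frac14$. Both cases contradict the bound $\theta$ on its index. Hence $T\ge s>T'\ge\tau''$.

*Until time $T$, $v$ looks little better than a draw.* The root of $Z$ is a MIN node with a constant child $\frac12$. By (1), a child selected with $s\ge1$ earlier visits, during the first $t$ visits to $Z$, has average at most $\frac12+\sqrt{\gamma\ln t/s}$. Apply this to the last selection of each child and use $\ln t\le\sqrt t$. This gives $S_Z(t)\le t/2+2B\gamma t^{3/4}$ for all $t$. Therefore
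$$S_v(t)\le t/2+K't^{3/4}\quad\text{for }t\le T,\qquad\text{where }K'=K+2B\gamma\ge4\gamma .$$

*The MIN node changes little.* Let $u''\ge T$ be the number of visits to $w$ when $v$ completes its $T$-th visit, and let $t\le u''$. Suppose that during the first $t$ visits a constant child with $s\ge1$ visits is selected while $v$ has $s'$ visits. Comparing indices gives $s\le s'$. If $s'\ge(4K')^4$, the average of $v$ is at most $\frac34$. The bonus of the constant must then be at least $\frac14$, so $s\le16\gamma\ln t$. Each constant child therefore has at most
$$1+\max\{\min(t,(4K')^4),\ 16\gamma\ln t\}\le5K't^{3/4}$$
visits. It follows that $S_w(t)\le t/2+K''t^{3/4}$ for $t\le u''$, and that $S_w(u'')\le\theta T+K''(u'')^{3/4}\le\varepsilon''u''$. ∎

Theorem 7 needs $G$ to stay hidden longer than $Z$. We arrange this by interleaving three sequences of games.

**Theorem 8** *For all large $D$ the following hold.*

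*(a) There is a game of depth $D$ with $N\ge\mathrm{Tow}(D/3-O(1))$, surely for left-to-right ties and with probability at least $2^{-2^D}$ for random ties.*

*(b) There is a game of depth $D$ with $N\ge\mathrm{Tow}(\Omega(D))$ with probability $1-2^{-\Omega(D)}$ for random ties.*

*Proof.* Let $r_0$ be a sufficiently large even number, and put $r_1=8ar_0$ and $r_2=8ar_1$. For $j=0,1,2$ let
$$G_j=W_{r_j},\qquad \tau_j=2^{r_j/2},\qquad E_j=2^{ar_j},\qquad \varepsilon_j=0 .$$
For $j\ge0$ define
$$A_j=\mathrm{MAX}(G_j,\tfrac12),\qquad G_{j+3}=\mathrm{MIN}\big(\mathrm{MAX}(G_{j+1},\bar A_j)\big),$$
$$\tau_{j+3}=e^{\tau_j/(16\gamma)},\qquad E_{j+3}=e^{E_j^3},\qquad K_j=(15B^2\gamma)^j,$$
$$\varepsilon_{j+3}=\varepsilon_{j+1}+\sqrt{11\gamma}\,\tau_{j+1}^{-1/4}+K_{j+3}\tau_{j+3}^{-1/4}.$$

We first check that for all $j$,
$$\tau_j\le E_j,\qquad E_j^4\le\tau_{j+1}. \tag{5}$$
For $j\le2$ this follows from the choice of $r_0,r_1,r_2$. The first inequality clearly passes from $j$ to $j+3$. So does the second, because $4E_j^3\le\tau_{j+1}/(16\gamma)$.

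In particular $\tau_j\ge\tau_0^{4^j}$ and $\ln\tau_{j+3}\ge\tau_0^{4^j}/(16\gamma)$. Since $K_j$ grows only exponentially, a large $r_0$ ensures that $\ln\tau_j\ge\gamma(4K_j)^4$ and $\varepsilon_j\le\frac18$ for all $j$.

We claim that $G_j$ is an $E_j$-accurate $(\tau_j,\varepsilon_j,K_j)$-hidden win. This holds for the three needles. Assume it for $j$ and $j+1$, and put $E=\exp(E_j^2)$. Theorem 4(b) with $F=E_j$ shows that $A_j$ is $E$-accurate. So is $G_{j+1}$, since (5) gives $E_{j+1}\le\tau_{j+3}\le E$. Moreover, $\ln E\le\sqrt{\tau_{j+1}}$ and $E^5\le E_{j+3}$. Theorem 7 with $G=G_{j+1}$, $G'=G_j$ and $K=K_{j+1}$ now gives the claim for $j+3$.

By induction, $A_j$ has depth at most $j+2r_2+1$ and contains at most $2^j$ needles. By Theorem 6, $N\ge\tau_{j+3}$ in each of its unlucky runs. The numbers $y_j=\tau_j/(32\gamma)$ satisfy $y_{j+3}\ge e^{y_j}$, so $\tau_{j+3}\ge\mathrm{Tow}(j/3)$.

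For (a), take $r_0$ constant and $j=D-2r_2-1$. With random ties, each needle is unlucky with probability at least $\frac12$. For (b), take $r_0=4j$. The depth is then $O(j)$, and the run fails to be unlucky with probability at most $2^j\cdot2^{-2j}$. ∎

The error in $A_j$ is not confined to one instant. Let $u$ and $T$ be as in the proof of Theorem 6, so that $u\le64E_j^2\le64\sqrt T$. Once all moves have been tried, a correct recommendation requires $G_j$ to have average at least $\frac12$. The next episode can then go to the draw only if the draw has at most $u$ visits. Up to time $T$, the child $G_j$ gets $u$ visits and the constants $0$ get $O(\ln T)$. Hence the recommendation is wrong for all but $O(\sqrt T)$ of the budgets $n\le T$.

### 3.2 Games without draws

Without draws, time is lost in a different way. A losing move that has collected $k$ wins needs $k/\theta$ visits before its average falls to $\theta$. We make this happen at $\Omega(D)$ consecutive plies, each time with $\theta=e^{-\Omega(D)}$.

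**Theorem 9** *For all large $D$ and any admissible exponents, there is a game of depth $D$ without draws on which $N\ge\exp(\Omega(D^2))$ for left-to-right ties.*

*Proof.* A *timer* of length $\tau=(B-1)B^i$ is a game in which every node at depth $i$ is a MAX node with $B-1$ constants $0$ followed by a constant $1$. It has value $1$, and the parity of $i$ determines who moves at its root. It satisfies
$$S(t)=0\ \text{ for }t\le\tau,\qquad t\le BS(t)+\tau,\qquad t-S(t)\le\gamma\tau\,\ell(t). \tag{6}$$
For the first property, visits are spread evenly until the first win, and that win needs $B$ visits to one node at depth $i$. For the other two, each of the $\tau$ constants $0$ has at most one visit more than its winning sibling, and by (1) at most $1+\gamma\ln t$ visits.

*Construction.* Put $\lambda=\frac D2\ln B$, $\Lambda=4000B^3$ and $J=\lfloor\lambda/(8\ln\Lambda)\rfloor$. For $0\le j\le J$ let
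$$L_j=(j+1)\lambda,\qquad \theta_j=e^{-\lambda/8}\Lambda^{-j}\ge e^{-\lambda/4},\qquad Q_j=\frac{\Lambda}{4\theta_j}.$$
Let $\beta_j$ be the bonus function at depth $J-j$, and define $x_j$ by $\beta_j(x_j)=\theta_j$. Choose a timer $P_j$ of length
$$\tau_j\in[\,4L_j/x_j,\ 4B^2L_j/x_j\,],$$
with a MAX root for $j=0$ and a MIN root otherwise. Set
$$H_0=P_0,\qquad H_j=\mathrm{MAX}(P_j,\bar H_{j-1}).$$

For large $D$ we have $(\theta_j/c)^2\le x_j\le\theta_j/c<1$. Monotonicity of the exponents gives $x_j\le x_{j-1}/\Lambda$. Therefore
$$e^{\lambda/10}\le\tau_j\le e^\lambda,\qquad \tau_j\ge16B\tau_{j-1}.$$
The game $H_J$ has value $1$ and depth at most $J+D/2+1\le D$.

Let $S_j(t)$ and $\bar S_j(t)=t-S_j(t)$ count the wins and losses of $H_j$, run with the exponents that it inherits in $H_J$. We prove by induction that there is a time $T_j$ such that:

1. $\bar S_j(t)\le e^{2L_j}\ell(t)$ for all $t$;
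2. $\bar S_j(T_j)\ge e^{L_j/10}$;
3. $t\le Q_j\bar S_j(t)+8B\tau_j$ for $t\le T_j$;
4. $t\le Q_jS_j(t)+8B\tau_j$ for all $t$.

For $j=0$, take $T_0=\tau_0$ and use (6). For $j\ge1$, write $Z=\bar H_{j-1}$. Let $T_j$ be the number of visits to $H_j$ before the $(\tau_j+1)$-st selection of $P_j$.

*Claim 1.* By (3) and (6), the index of $P_j$ is at least $e^{-\lambda}/(2\gamma)$. Apply Theorem 1 with $p=t_0=0$ and $E=e^{2L_{j-1}}$. For large $D$, the other children get at most $\frac14e^{2L_j}\ell(t)$ visits in total. Together with (6), this gives Claim 1. It also gives $T_j\le\tau_j+\frac12e^{2L_j}\sqrt{T_j}$, so $\ln T_j\le4L_j$.

*Claim 2.* At time $T_j$ the timer has average $0$, and its index is $\beta_j(\ln T_j/\tau_j)\le\theta_j$. Since it is selected, $Z$ has $s\ge\tau_j$ visits and average at most $\theta_j$. If $s\le T_{j-1}$, Claim 3 for $j-1$ would make that average at least $1/(2Q_{j-1})=2\theta_j$. So $s>T_{j-1}$, and $Z$ has paid at least $e^{L_{j-1}/10}$ wins. It has then paid at least $(\theta_j^{-1}-1)e^{L_{j-1}/10}\ge e^{L_j/10}$ losses.

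*Claim 3.* Up to time $T_j$, every episode outside $Z$ is a loss. The losses of $Z$ are the wins of $H_{j-1}$. So Claim 3 follows from Claim 4 for $j-1$.

*Claim 4.* First let $t\le T_{j-1}$, which is less than $T_j$. The timer has at most $\tau_j$ visits, so each constant $0$ has at most $\tau_j+1$. By Claim 3 for $j-1$, the child $Z$ has at most $Q_{j-1}S_j(t)+\tau_j/2$ visits. Adding these bounds gives the claim.

Now let $t>T_{j-1}$, and let the most visited child have $s+1$ visits. If $s<8\tau_j$, then $t\le8B\tau_j$. Otherwise $s\ge t/(2B)$. Consider the last selection of this child, made at a time $t'\ge s$ when the timer had $s'$ visits.

- If $s'\ge2\tau_j$, the timer has average at least $1/(2B)$ by (6). Either $s\le s'$, or the selected child has the smaller bonus and hence the larger average. In both cases $s\le2BS_j(t)$.
- If $s'<2\tau_j$, then by (1) the selected child has average at least $\frac12\beta_j(\ln t'/(2\tau_j))$. Claim 2 for $j-1$ gives $\ln t'\ge L_{j-1}/10-\ln(2B)\ge L_j/30$. The average is therefore at least $\frac12\beta_j(x_j/(240B^2))\ge\theta_j/(480B^2)$.

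Either way, $t\le2Bs\le960B^3S_j(t)/\theta_j\le Q_jS_j(t)$. This completes the induction.

After $T_J$ episodes of $H_J$, the losing move $Z$ is the only one with a positive average. Hence $N\ge T_J\ge e^{L_J/10}=\exp(\Omega(D^2))$. ∎

### 3.3 Random game trees

The move values of [4] can be read as integers or as real numbers. Draws have positive probability only in the first case. Our main result covers both.

**Theorem 10** *Fix $B\ge2$ and $c>0$. Run UCT as in Section 2.1, with left-to-right or random ties, on a random P-game of depth $D$. There is a constant $C$ such that the following hold for all large $D$.*

*(a) With integer move values, both $\mathbb E[N]$ and the largest possible value of $N$ lie between $\mathrm{Tow}(D/3-C)$ and $\mathrm{Tow}(D/3+C)$.*

*(b) With real move values, the essential supremum of $N$, that is, the last budget with a positive failure probability, lies between $e^{D^2/C}$ and $e^{CD^2}$.*

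*Proof.* The upper bounds are Theorems 5 and 3. With real values there are almost surely no draws.

For the lower bounds, we realize any game of depth $D-2$ as a P-game of depth $D$. Give value $0$ to all moves in the first $D-2$ plies. Each player has one of the last two plies. Below a node that should be a win, give MAX's moves value $1$ and MIN's moves value $0$. For a loss use $0$ and $-1$, and for a draw use $0$ and $0$.

With integer values this assignment has probability at least $128^{-2B^D}$. Theorem 8(a) gives
$$\mathbb E[N]\ge128^{-2B^D}\,2^{-2^D}\,\mathrm{Tow}(D/3-O(1)).$$
For large $D$, the two small factors lower the height of the tower by at most one.

With real values, require the moves in the first $D-2$ plies to have absolute value below $1/D$. Below a win, require MAX's moves to exceed $2$ and MIN's to exceed $-1$, and symmetrically below a loss. This event has positive probability and realizes the game of Theorem 9. With positive probability, random ties agree with left-to-right ties for any given finite number of episodes. ∎

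Theorems 3 and 5 also bound the bias of the root average by $E(1+\ln n)/n$, which is the rate stated in [4]. In our hard games the root average is still off by at least $\frac12$ at the time $T$ of the wrong recommendation, so $E\ge\sqrt T/4$. The best accuracy constant is therefore also $\exp(\Theta(D^2))$ without draws and $\mathrm{Tow}(D/3\pm O(1))$ with them.

### 3.4 Related research

The closest work is that of Coquelin and Munos [3], whose argument was corrected and extended by Orseau and Munos [7]. They obtain a tower of height $\Omega(D)$ on a one-player chain with a different reward at each level. Theorem 6 is one link of their chain. The new step is Theorem 7, which uses the opponent to repeat that link with three payoffs. We know of no earlier matching upper and lower bounds for UCT on games with two or three outcomes.

Ramanujan et al. [8] studied synthetic win-loss games and pointed out that averaging slows recovery from early errors. Theorem 9 compounds that effect, and Theorem 3 limits it. Nguyen and Ramanujan [6] show lookahead pathology on win-loss games, in a theorem whose exploration constant grows with the budget.

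Li et al. [5] prove logarithmic regret by induction on depth for one-player trees with exact terminal values. Our notion of accuracy is of the same type. Shah et al. [9] identified a gap in the analysis of [4]. None of our proofs uses that analysis.

## 4 Conclusions

For fixed branching factor and exploration constant, the worst-case settling time of UCT is $\exp(\Theta(D^2))$ on win-loss games and a tower of height $D/3\pm O(1)$ on games with draws. Both cases occur among P-games. The rate $B^{D/2}$ thus cannot be turned into a guarantee of zero failure rate. With integer move values it does not hold in expectation either.

These results concern UCT with averaged payoffs, and do not apply to variants that propagate proven outcomes [2, 11]. The hard trees are also extremely rare, so the results do not contradict the experiments of [4]. The number of episodes that UCT needs to reach a fixed positive failure rate on deep P-games is not determined here.
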